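# Wilks' theorem for exponentially many overlapping likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratios computed on a fixed number of overlapping samples are known to have a multivariate chi-square limit. This paper shows that the same law gives the probability of at least one false rejection, with vanishing relative error, however many samples are examined. The samples may be arbitrary intervals or boxes, and each threshold need only be small compared with the size of its own sample. General smooth parametric models are covered, including nuisance parameters and one-sided alternatives. In the two-sided case, the joint distribution function of $M$ likelihood ratios based on at least $n$ observations each is approximated uniformly when $\log M=o(n)$, and this condition cannot be weakened.

## 1 Introduction and main results

The theorem of Wilks [18] calibrates one likelihood ratio test. In a search for transient phenomena, the test is repeated on many overlapping windows of data. The significance of a discovery is then the *post-trial* probability that some window raises an alarm under the null hypothesis. Motivated by the search for $\gamma$-ray flares with the AGILE satellite, Dolera and Bulgarelli [5] found the joint limiting law of the likelihood ratios of $M$ sliding windows; see also [6].

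In those results $M$ and the thresholds stay fixed while the samples grow. A monitoring system works in a different regime. Its windows are short and very numerous, its thresholds are high, and the probability of interest is so small that only a relative error is informative. This paper determines how far the limiting law of [5] remains valid in that regime.

Let $\{f(\cdot\mid\theta)\}_{\theta\in\Theta}$ be a dominated model, with $\Theta$ open in $\mathbb R^d$. Write $\theta=(\psi,\eta)$ with $\psi\in\mathbb R^r$, $1\le r\le d$. Given a closed convex cone $\mathcal K\subset\mathbb R^r$ with nonempty interior, put
$$\Theta_0=\{\theta\in\Theta:\psi=0\},\qquad \Theta_1=\{\theta\in\Theta:\psi\in\mathcal K\}.$$
The classical problem has $\mathcal K=\mathbb R^r$. A half-space gives Chernoff's boundary problem [4], which arises when a flux must be nonnegative. The observations $X_i$ are i.i.d. with true parameter $\theta_0\in\Theta_0$. The following conditions are assumed throughout, for some closed ball $U\subset\Theta$ centered at $\theta_0$.

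i) *For every $x$, the map $\theta\mapsto f(x\mid\theta)$ is positive and $C^2$ on $U$.*

ii) *The gradient and Hessian of $\log f(x\mid\cdot)$ are bounded on $U$ by a function $K(x)\ge1$ with $\mathsf E e^{c_0K(X_1)}<\infty$ for some $c_0>0$.*

iii) *The Fisher information $\mathrm I(\theta_0)$ is positive definite.*

iv) *For every $a>0$ there are $C,c>0$ such that, for all $n$,*
$$\mathsf P\Big[\sup_{|\theta-\theta_0|\ge a}\ \prod_{i=1}^n\frac{f(X_i\mid\theta)}{f(X_i\mid\theta_0)}\ge1\Big]\le Ce^{-cn}.$$

Condition iv) is exponential consistency of maximum likelihood. It follows from i)–iii) when the log-likelihood is concave, so all regular exponential families are covered, discrete ones included. It also holds under compactness conditions of Wald's type, which cover the Cauchy location model and identifiable signal-plus-background mixtures with bounded density ratios. Both statements are checked in Section 2.1.

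A *window* is a finite nonempty set $A$ of indices. Its statistic is
$$\Lambda_A=\log\frac{\sup_{\theta\in\Theta_1}\prod_{i\in A}f(X_i\mid\theta)}{\sup_{\theta\in\Theta_0}\prod_{i\in A}f(X_i\mid\theta)} .$$
Suprema are assumed measurable, and $\Lambda_A$ is set to $0$ if one of them is infinite. Let $\mathrm J$ be the inverse of the $\psi\psi$-block of $\mathrm I(\theta_0)^{-1}$, and let $\Pi$ be the projection onto the cone $\mathrm J^{1/2}\mathcal K$. With independent standard normal vectors $Z_i\in\mathbb R^r$, define
$$\Gamma_A=\frac1{2|A|}\Big|\Pi\sum_{i\in A}Z_i\Big|^2,\qquad Q(b)=\mathsf P[\Gamma_A>b].$$
For $\mathcal K=\mathbb R^r$, the vector $(2\Gamma_A)$ has the multivariate chi-square law of [5], with correlations $\rho(A,B)=|A\cap B|/\sqrt{|A||B|}$. When $\mathcal K$ is $\mathbb R^r$ or a half-space, the law of $(\Gamma_A)$ depends neither on the model nor on $\theta_0$.

The discrepancy between two windows is measured by
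$$\delta(A,B)=|A\triangle B|/|A\cap B|\in[0,\infty].$$
A *system* is a finite nonempty family $\mathcal A$ of windows together with thresholds $b_A>0$. Its sets of alarms are
$$\mathcal R=\{A\in\mathcal A:\Lambda_A>b_A\},\qquad \mathcal R^\circ=\{A\in\mathcal A:\Gamma_A>b_A\}.$$
Call the system *$H$-sparse* if
$$\#\{B\in\mathcal A:\ b_A\,\delta(A,B)+|b_A-b_B|\le t\}\le Ht^H\qquad(A\in\mathcal A,\ t\ge1).$$
The groups of $G$ consecutive populations in [5] form a $2G$-sparse system, whatever the thresholds, the number of populations and their sizes. The first step identifies the whole pattern of alarms of a sparse system.

**Theorem 1.** *For all $H\ge1$ and $b_0,\gamma>0$ there is $\varepsilon>0$ such that every $H$-sparse system with $b_0\le b_A\le\varepsilon|A|$ for all $A$, and with $\sum_AQ(b_A)\le H$, satisfies*
$$d_{TV}(\mathcal R,\mathcal R^\circ)\le\gamma\,\mathsf P[\mathcal R^\circ\ne\emptyset].$$

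This covers every decision rule based on the alarms, such as the rule of [6], which asks for $k$ disjoint ones.

The main theorem removes both sparsity and the bound on the expected number of alarms. Call a family $\mathcal A$ *$H$-tame* if the following holds for $A\in\mathcal A$ and $0<s\le\min(t,1)$: among the $B\in\mathcal A$ with $\delta(A,B)\le t$, at most $H(t/s)^H$ can have all their mutual discrepancies larger than $s$. Every family of intervals in $\mathbb Z$, or of axis-parallel boxes in $\mathbb Z^\nu$, is $H$-tame with $H$ depending only on $\nu$ (Section 2.1).

**Theorem 2.** *For all $H\ge1$ and $b_0,\gamma>0$ there is $\varepsilon>0$ such that, for every finite nonempty $H$-tame family $\mathcal A$ and all thresholds with $b_0\le b_A\le\varepsilon|A|$,*
$$\left|\frac{\mathsf P[\Lambda_A>b_A\text{ for some }A\in\mathcal A]}{\mathsf P[\Gamma_A>b_A\text{ for some }A\in\mathcal A]}-1\right|\le\gamma .$$

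The number of windows does not appear. The statement therefore extends by monotone convergence to countable families, that is, to monitoring with no time horizon. Windows of all sizes may be mixed, and the thresholds may vary arbitrarily between them. Post-trial probabilities can thus be obtained from Gaussian simulation, or from Gaussian formulas such as those of [15].

**Theorem 3.** *Let $\mathcal K=\mathbb R^r$ and fix $H$. Consider $H$-tame families of $M$ windows, each of size at least $n$. If $\log(2M)=o(n)$, then*
$$\sup_{(b_A)\in\mathbb R^{M}}\Big|\mathsf P[\Lambda_A\le b_A\ \forall A]-\mathsf P[\Gamma_A\le b_A\ \forall A]\Big|\to0 .$$
*For every $c>0$, the conclusion fails for some families of disjoint windows with $\log M\sim cn$, already when testing a normal mean with unknown variance.*

The closest earlier results concern one-parameter exponential families and a simple null hypothesis. For a record of size $N$, Frick, Munk and Sieling [8] approximate a multiscale likelihood ratio statistic over intervals when $n\gg\log^3N$. König, Munk and Werner [10] treat boxes and other regions when $n\gg\log^{12}N$. See [9] for a recent discussion of these restrictions. For intervals and boxes, Theorem 3 reduces both conditions to $n\gg\log N$, for every scale penalty and every model satisfying i)–iv).

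The proofs in [8, 10] replace the likelihood ratio by a squared normalized sum, and this step cannot give the full range. By Cramér's expansion, the analogue of Theorem 3 for squared sums of skewed variables already fails when $\log M$ is of order $n^{1/3}$. Sharp tail formulas for particular scans in exponential families are given in [7, 16]. They depend on the family and are aimed at thresholds proportional to the window size.

The good tail behavior of a *single* likelihood ratio is well known in exponential families and smooth models [1, 14, 17]. Lemma 2 below is the version needed here, and its proof uses a mixture change of measure in the manner of Woodroofe [17]. The treatment of nearby windows follows the general plan of Pickands [13] and of Chan and Lai [3]. Lemma 7 uses an argument of Nazarov [11].

The full range of thresholds is reached by conditioning on the data that nearby windows share. Their likelihood ratio is kept exactly, and only the contribution of the remaining observations is approximated by a Gaussian variable.

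Some restriction on the windows is necessary. Take fair Bernoulli observations and the windows $A_0\cup\{i\}$, with $A_0$ fixed and more and more indices $i$. At a common threshold $b$, the Gaussian alarm probability tends to one, while the true one is at most twice that of a single window. No rate of convergence is claimed in this paper, and parameters that exist only under the alternative are not treated.

## 2 Proofs

Sections 2.1–2.3 contain estimates for a bounded number of windows. The theorems are proved in Sections 2.4–2.6.

### 2.1 Preliminaries

After an affine change of parameter, assume that $\theta_0=0$ and $\mathrm I(0)=\mathrm{Id}$. The null hypothesis is still $\psi=0$, and the cone $\mathrm J^{1/2}\mathcal K$ is renamed $\mathcal K$. On $U$ one has $f(x\mid\theta)\le f(x\mid0)e^{|\theta|K(x)}$. After shrinking $U$, the function $K$ therefore has an exponential moment under $\mathsf P_\theta$ uniformly in $\theta\in U$, and differentiation under the integral is justified.

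The $\Gamma_A$ are the statistics $\Lambda_A$ of the Gaussian location model. Everything proved for $\Lambda$ therefore applies to $\Gamma$.

Constants $C,c>0$ may depend on the model and on $b_0$. A threshold $b$ is *admissible* for $A$ if $b_0\le b\le\varepsilon|A|$, with $\varepsilon$ sufficiently small. Since $b_0$ is arbitrary, the lemmas also apply to fixed multiples of admissible thresholds.

Let $\omega$ be the surface measure of the set of unit vectors of $\mathcal K$ (counting measure if $r=1$). Polar coordinates give
$$Q(b)\sim\omega(2\pi)^{-r/2}(2b)^{r/2-1}e^{-b}\qquad(b\to\infty).\tag{1}$$
The function $Q$ is positive and continuous on $(0,\infty)$. Hence $Q(b)\asymp b^{r/2-1}e^{-b}$ for $b\ge b_0$, and $Q(b+h)/Q(b)\to1$ uniformly there as $h\to0$.

The Jaccard distance $j(A,B)=|A\triangle B|/|A\cup B|=\delta/(1+\delta)$ is a metric. It satisfies $j\le\delta$, and $\delta\le2j$ when $j\le1/2$. Since $|A||B|\ge|A\cap B||A\cup B|$,
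$$\rho\le\sqrt{1-j}=(1+\delta)^{-1/2}.\tag{2}$$

To check that boxes are tame, view them as unions of unit cells and rescale the axes so that $A=[0,1]^\nu$. If $\delta(A,B)\le t$, every side of $B$ has length at least $1/(1+t)$, and its endpoints lie within $t$ of $0$ and $1$. Two such boxes whose endpoints differ by at most $c_\nu s/(1+t)$ have discrepancy at most $s$. The required count is thus at most $(C_\nu t(1+t)/s)^{2\nu}\le C'_\nu(t/s)^{4\nu}$.

Put
$$\ell_A(\theta)=\sum_{i\in A}\log\frac{f(X_i\mid\theta)}{f(X_i\mid0)},\qquad S_A=(S_A^\psi,S_A^\eta)=\nabla\ell_A(0),\qquad Y_A=\frac{|S_A|^2}{2|A|}.$$
Let $N$ be the centered sum of $m$ i.i.d. terms bounded by $aK(X_i)$. Bernstein's inequality gives
$$\mathsf P[|N|>at]\le Ce^{-c\min(t^2/m,\,t)},\qquad\|N\|_q\le Cqa\sqrt m\quad(q\ge1).\tag{3}$$
For each $\kappa>0$, the moment generating function of one score is at most $e^{(1+\kappa)|t|^2/2}$ near $t=0$. Chernoff's bound and a finite net of directions then give
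$$\mathsf P[Y_A>y]\le C_\kappa e^{-(1-\kappa)y}\qquad(0\le y\le c_\kappa|A|).\tag{4}$$

**Lemma 1.** *For every small $\kappa>0$ there are a closed ball $U_\kappa$ about $0$, of radius at most $\kappa$, and events $\Omega_A$ depending only on the data in $A$, with $\mathsf P[\Omega_A^c]\le C_\kappa e^{-c_\kappa n}$ for $n=|A|$, on which the following hold.*

*One has $\|\nabla^2\ell_A/n+\mathrm{Id}\|\le\kappa$ on $U_\kappa$. The maximizers $\bar\theta_A,\hat\theta_A,\theta_A^*$ of $\ell_A$ over $\Theta,\Theta_1,\Theta_0$ exist, are unique, and are interior to $U_\kappa$. They lie within $2\kappa|S_A|/n$ of*
$$S_A/n,\qquad(\Pi S_A^\psi,S_A^\eta)/n,\qquad(0,S_A^\eta)/n,$$
*respectively. Finally, with an absolute implied constant,*
$$\Lambda_A=|\Pi S_A^\psi|^2/(2n)+O(\kappa Y_A).\tag{5}$$

*Proof.* Choose $U_\kappa$ so that the oscillation of $\nabla^2\log f(X_1\mid\cdot)$ on it has mean at most $\kappa/3$. Apply (3) to these oscillations and to the Hessians at $0$. This gives the Hessian bound, outside an exponentially unlikely event. By iv), one may also require $\ell_A<0$ outside the interior of $U_\kappa$. Existence and uniqueness follow by strict concavity.

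Let $\theta$ be the maximizer over one of the three cones, and let $\Pi'$ be the projection onto that cone. The first-order condition reads
$$\theta=\Pi'\big(\theta+\nabla\ell_A(\theta)/n\big)=\Pi'(S_A/n+e),\qquad|e|\le\kappa|\theta|.$$
As $\Pi'$ is $1$-Lipschitz, $|\theta|\le2|S_A|/n$ and $|\theta-\Pi'S_A/n|\le2\kappa|S_A|/n$. Substitution in $\ell_A(\theta)=S_A\cdot\theta-n|\theta|^2/2+O(\kappa n|\theta|^2)$ gives (5). ∎

The Hessian bound does not use iv). Together with (3), it makes $\ell_A\le-cn$ on any small fixed sphere about $0$, outside an exponentially unlikely event. For concave log-likelihoods this proves iv).

Alternatively, suppose $f(x\mid\cdot)$ extends continuously to a compactification of $\Theta$, as sub-probability densities that differ from the true law when $\theta\ne0$. Suppose also that $\mathsf E\sup_\theta(f(X_1\mid\theta)/f(X_1\mid0))^s<\infty$ for some $s\in(0,1)$. Every $\theta\ne0$ then has a neighborhood over which the expected supremum is below one. Markov's inequality and a finite cover give iv).

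### 2.2 One window

**Lemma 2.** *If $n=|A|$, $b\ge b_0$ and $b/n\to0$, then $\mathsf P[\Lambda_A>b]/Q(b)\to1$.*

*Proof.* Drop the subscript $A$ and pass to subsequences. For bounded $b$, use (5) and the central limit theorem. Suppose then that $b\to\infty$, and put $a=\sqrt{2b/n}$.

*Localization.* Let
$$\mathcal V_\gamma=\{\theta:\ \big||\psi|-a\big|\le\gamma a,\ |\eta|\le\gamma a\}.$$
Fix a small $\gamma$ and take $\kappa$ much smaller than $\gamma^2$. By Lemma 1, the conditions $\Lambda>b$ and $Y\le(1+\gamma^2/32)b$ imply $\bar\theta\in\mathcal V_{\gamma/2}$ on $\Omega$. By (1) and (4), the excluded events have probability $o(Q(b))$.

Now let $\gamma,\kappa\to0$ so slowly that this remains true, and that
$$\gamma\sqrt b\to\infty,\qquad\gamma/a\to\infty,\qquad\mathcal V_\gamma\subset U_\kappa,\qquad\mathsf P[\Omega^c]\le e^{-2b}.$$
Let $\chi$ be a continuous probability density supported in the unit ball of $\mathbb R^d$. Put $\mathcal E=\Omega\cap\{\Lambda>b\}$ and $L=\ell(\theta)$. Insert the identity $1=n^{d/2}\int\chi(\sqrt n(\bar\theta-\theta))\,d\theta$ and change measure to obtain
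$$\mathsf P[\Lambda>b]=\frac{e^{-b}n^{d/2}}{\sqrt{2b}}\int_{\mathcal V_\gamma}F(\theta)\,d\theta+o(Q(b)),$$
where
$$F(\theta)=\sqrt{2b}\;\mathsf E_\theta\big[e^{b-L}\chi(\sqrt n(\bar\theta-\theta));\,\mathcal E\big].$$

*Coordinates.* Put $\mathrm{kl}(\theta)=\mathsf E_\theta L/n$ and $g(\theta)=\mathsf E_\theta S^\eta/n$. Differentiation under the integral gives $\nabla\mathrm{kl}=\theta+O(|\theta|^2)$ and $Dg=(0,\mathrm{Id})+O(|\theta|)$. Introduce
$$u=\psi/|\psi|,\qquad\tau=\sqrt{2n\,\mathrm{kl}(\theta)}-\sqrt{2b},\qquad w=\sqrt n\,g(\theta).$$
For fixed $u$, the map $\sqrt n(|\psi|-a,\eta)\mapsto(\tau,w)$ has derivative $\mathrm{Id}+o(1)$, uniformly on its convex domain. This domain contains the ball of radius $\gamma\sqrt{2b}$, and the image of the origin is $O(a\sqrt b)=o(\gamma\sqrt b)$. The map is therefore injective, and its image eventually contains any bounded set. Moreover,
$$n^{d/2}d\theta=(1+o(1))(2b)^{(r-1)/2}\,d\tau\,du\,dw .$$
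In view of (1), it remains to prove that $\int F\,d\tau\,du\,dw\to\omega(2\pi)^{-r/2}$.

*Local limits.* Under $\mathsf P_\theta$, the vector
$$W=(W_0,W_1,W_2)=\Big(\frac{L-n\,\mathrm{kl}(\theta)}{\sqrt{2b}},\ \frac{\nabla\ell(\theta)}{\sqrt n},\ \frac{S^\eta}{\sqrt n}-w\Big)$$
is $n^{-1/2}$ times a sum of centered i.i.d. vectors bounded by $CK(X_i)$. For fixed $u$ it converges in law to $(u\cdot\zeta^\psi,\zeta,\zeta^\eta)$, where $\zeta$ is standard normal in $\mathbb R^d$.

For every $q$, uniformly in $\theta\in\mathcal V_\gamma$, $y\in\mathbb R$ and $t\ge0$,
$$\sqrt b\;\mathsf P_\theta\big[y\le L\le y+1,\ |W|\ge t\big]\le C_q(1+t)^{-q}.\tag{6}$$
To see this, split the sample in two halves. One half contributes at least $t/2$ to $|W|$, and (3) bounds the probability of that event. Given that half, the Berry–Esseen theorem for the other half bounds the probability of $y\le L\le y+1$ by $C(b^{-1/2}+n^{-1/2})$.

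Next fix $(\tau,u,w)$, and let $\varphi$ be the standard normal density. In the sense of vague convergence,
$$\sqrt{2b}\;\mathsf P_\theta[L-b\in ds,\ (W_1,W_2)\in\cdot\,]\ \to\ \varphi(\tau)\,ds\;\mathsf P[(\zeta,\zeta^\eta)\in\cdot\mid u\cdot\zeta^\psi=-\tau].\tag{7}$$
The proof is the Fourier argument of [2, Chapter 10]. Let $h(s)=\int\hat h(t)e^{its}dt$ be integrable, with $\hat h$ continuous and compactly supported. Put $\tau_n=(n\,\mathrm{kl}(\theta)-b)/\sqrt{2b}$, so that $\tau_n\to\tau$. Then
$$\sqrt{2b}\;\mathsf E_\theta\big[h(L-b)e^{i\xi\cdot(W_1,W_2)}\big]=\int\hat h\Big(\frac t{\sqrt{2b}}\Big)\,\mathsf E_\theta e^{it(W_0+\tau_n)+i\xi\cdot(W_1,W_2)}\,dt .$$
Only $|t|=O(\sqrt b)=o(\sqrt n)$ contributes. In that range, a third-order expansion bounds the characteristic function by $C_\xi e^{-t^2/8}$, so no non-lattice assumption is needed. Dominated convergence gives the limit prescribed by (7). Apply this to $h(s)=h_0(s)e^{ixs}$, $x\in\mathbb R$, with one strictly positive $h_0$ of the above kind. Lévy's continuity theorem for the measures weighted by $h_0$ yields (7).

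*Passage to the limit.* On $\Omega$, the Hessian bound gives
$$W_1=(\mathrm{Id}+o(1))\sqrt n(\bar\theta-\theta),\qquad\ell(\bar\theta)-L=(1+o(1))\frac{|W_1|^2}2,\qquad\ell(\theta^*)=(1+o(1))\frac{|w+W_2|^2}2 .$$
Where the integrand of $F$ is nonzero, $\ell(\bar\theta)\le L+1$ and $\ell(\bar\theta)-\ell(\theta^*)>b$. Hence $L-b\in[i-1,i)$ for some integer $i\ge0$, and then
$$|w+W_2|^2\le4(i+1),\qquad|W_0|\ge|\tau|/2-(i+1).$$
By (6), this value of $i$ contributes at most $C_qe^{-i}(i+1)^q(1+|\tau|+|w|)^{-q}$ to $F$. This gives an integrable majorant. It also allows $L-b$ to be kept bounded when computing pointwise limits. The event $\Omega^c$ can then be ignored, because $\mathsf P_\theta[\Omega^c,\ L\le b+i]\le e^{i-b}$.

If $u\notin\mathcal K$, then (5) gives $\Lambda=(|\Pi u|^2+o(1))b<b$ wherever $\chi\ne0$. Thus $F$ eventually vanishes. If $u$ is interior to $\mathcal K$, then eventually $\bar\theta\in\Theta_1$ wherever $\chi\ne0$, so that $\Lambda=\ell(\bar\theta)-\ell(\theta^*)$. Integrating $e^{-s}$ in (7) gives
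$$F\to\varphi(\tau)\,\mathsf E\big[\chi(\zeta)\,e^{|\zeta|^2/2-|w+\zeta^\eta|^2/2}\ \big|\ u\cdot\zeta^\psi=-\tau\big].$$
The integral of this limit over $(\tau,w)$ is $(2\pi)^{(d-r)/2}\,\mathsf E[\chi(\zeta)e^{|\zeta|^2/2}]=(2\pi)^{-r/2}$. The boundary of $\mathcal K$ has surface measure zero on the sphere, so the proof is complete. ∎

In particular, $\mathsf P[\Lambda_A>b]\le2Q(b)$ for admissible $b$. By (1), one also has $\mathsf P[\Lambda_A\ge b-y]\le CQ(b)e^y$ for $-3b\le y\le3b/4$. Put $s=b-\Lambda_A$ and sum over unit intervals to obtain
$$\mathsf E\big[e^{-s-|s|/4};\,-3b\le s\le3b/4\big]\le CQ(b),\qquad\mathsf E\big[1\wedge e^{-2s}\big]\le CQ(b).\tag{8}$$

### 2.3 Nearby windows

Let $I\subset A$ and $D=A\setminus I$, with $n=|I|$ and $m=|D|\le n$. Write $\mathsf P_I$ and $\mathsf E_I$ for conditioning on the data in $I$. On $\Omega_I$ define
$$T_D=\ell_D(\hat\theta_I)-\ell_D(\theta_I^*),\qquad R_D=\frac{|\nabla\ell_D(\hat\theta_I)|^2+|\nabla\ell_D(\theta_I^*)|^2}{n},\qquad V_D=|T_D|+R_D .$$

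**Lemma 3.** *On $\Omega_I\cap\Omega_A$,*
$$|\Lambda_A-\Lambda_I-T_D|\le R_D.\tag{9}$$
*On $\Omega_I$ the following hold, with constants independent of the small number $\kappa$.*

*(a) Under $\mathsf P_I$, $T_D$ is a sum of $m$ i.i.d. terms bounded by $C\sqrt{Y_I/n}\,K(X_i)$. They have mean $(-\Lambda_I+O(\kappa Y_I))/n$ and variance $(2\Lambda_I+O(\kappa Y_I))/n$. For $|t|\le8$,*
$$\log\mathsf E_Ie^{tT_D}=\frac mn\big((t^2-t)\Lambda_I+O(\kappa Y_I)\big).$$

*(b) One has $\mathsf E_IR_D\le C(m/n+Y_Im^2/n^2)$. Also $(\mathsf E_IV_D^q)^{1/q}\le Cq^2(\sqrt y+y)$, where $y=(1+Y_I)m/n$.*

*(c) There is $j_0\in(0,1/2]$ such that, if $m\le2j_0n$, $b\le j_0n$, $Y_I\le3b$ and $0\le t\le3b$, then*
$$\mathsf P_I[R_D>Cbm^2/n^2+t]\le Ce^{-200t},\qquad\mathsf P_I[V_D>t]\le Ce^{Cbm/n-4t}.$$

*Proof.* Put $z=\hat\theta_A-\hat\theta_I$. Optimality over a convex set gives $\nabla\ell_I(\hat\theta_I)\cdot z\le0$. By the Hessian bound,
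$$0\le\ell_A(\hat\theta_A)-\ell_A(\hat\theta_I)\le\nabla\ell_D(\hat\theta_I)\cdot z-n|z|^2/4\le|\nabla\ell_D(\hat\theta_I)|^2/n .$$
The same holds for $\theta^*$, and subtraction gives (9).

Both estimators have norm at most $\min(\kappa,C\sqrt{Y_I/n})$. By Taylor's formula, one summand of $T_D$ has mean $-(|\hat\theta_I|^2-|\theta_I^*|^2)/2$ and variance $|\hat\theta_I-\theta_I^*|^2$, both up to $O(\kappa Y_I/n)$. Lemma 1 turns these into the stated expressions. By ii), the cubic remainder in the cumulant generating function is also $O(\kappa Y_I/n)$. This proves (a).

Each gradient in $R_D$ has conditional mean $O(m\sqrt{Y_I/n})$. Hence
$$R_D\le CY_Im^2/n^2+2(|N_1|^2+|N_2|^2)/n,$$
with $N_1,N_2$ as in (3) for $a=1$. Together with (a), this gives (b). The last term exceeds $t$ with probability at most $C\exp(-c\min(tn/m,\sqrt{tn}))$. This is at most $Ce^{-200t}$ when $j_0$ is small. Combining this bound with (a) at $\pm8$ completes (c). ∎

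Below, $\mathcal T$ denotes the event $\Omega_I\cap\{Y_I\le3b\}$. On it, $\Lambda_I\le4b$. For fixed $\kappa$ and admissible $b$, (4) gives $\mathsf P[\mathcal T^c]\le Ce^{-2b}$.

**Lemma 4.** *Let $b$ be admissible for $A$ and $B$, and let $j=j(A,B)$.*

*(a) $\mathsf P[\Lambda_A>b,\ \Lambda_B>b]\le CQ(b)e^{-cbj}$.*

*(b) If $j\le j_0$, $bj\le v\le1$ and $0<h\le1$, then for every $q\ge1$,*
$$\mathsf P[\Lambda_A>b,\ \Lambda_B\le b-h]\le C_qQ(b)(\sqrt v/h)^q .$$

*(c) For any windows $A'\subset A$ with $|A\setminus A'|\le|A|/t$, $t\ge2$,*
$$\mathsf P\big[|\Lambda_A-\Lambda_{A'}|>t^{-1/4}\big]\le Ce^{-ct^{1/16}} .$$

*Proof.* In (a) and (b), put $I=A\cap B$, $D=A\setminus I$, $D'=B\setminus I$, $n=|I|$, $m=|D|+|D'|$ and $s=b-\Lambda_I$.

(a) First suppose $j\le j_1$, where $j_1\le j_0$ is a small constant. Put $v=bm/n\in[bj,2bj]$ and $y=(|s|+v)/50$. Discard the complement of $\mathcal T\cap\Omega_A\cap\Omega_B$, which has probability at most $Ce^{-2b}$. By (9), two exceedances imply that
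$$\max(R_D,R_{D'})>y\qquad\text{or}\qquad T_D+T_{D'}>2(s-y).$$
For small $j_1$, the term $Cbm^2/n^2$ of Lemma 3(c) is at most $y/2$. The first alternative therefore has conditional probability at most $Ce^{-2(|s|+v)}$.

For the second alternative, suppose $\Lambda_I\ge b/4$. Apply Lemma 3(a) to the conditionally independent $T_D$ and $T_{D'}$, with $t=3/4$ if $s\ge0$ and $t=1/4$ if $s<0$. For small $\kappa$, the conditional probability is at most
$$\exp\Big(-s-\frac{|s|}2+\frac{3y}2-\frac{3v}{64}+O(\kappa v)\Big)\le\exp\Big(-s-\frac{|s|}4-\frac v{100}\Big).$$
If $\Lambda_I<b/4$, then $2(s-y)\ge b$, and the choice $t=2$ gives the bound $e^{-2b+Cv}\le e^{-3b/2}$. By (8), the total probability is at most $CQ(b)e^{-v/100}+Ce^{-3b/2}$, which suffices.

Now suppose $j>j_1$. By (5), two exceedances on $\Omega_A\cap\Omega_B$ imply
$$u\cdot S_A/\sqrt{|A|}+u'\cdot S_B/\sqrt{|B|}\ge2(1-C\kappa)\sqrt{2b}$$
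for some $u,u'$ in a fixed finite set of unit vectors. The left side is a sum of independent terms, with variance at most $2+2\rho(A,B)$. As in (4), Chernoff's bound gives probability at most $C_\kappa\exp(-(1-C\kappa)2b/(1+\rho))$. By (2), this is at most $Ce^{-(1+c)b}$ for small $\kappa$.

(b) Assume $A\ne B$, since otherwise the event is empty. Then $v\ge b_0/(2n)$, so the complement of $\Omega_I\cap\Omega_A\cap\Omega_B$ has probability at most $Ce^{-cn}\le C_qQ(b)v^{q/2}$. Off that complement, the event in question implies both
$$V_D+V_{D'}\ge h\qquad\text{and}\qquad V_D>s .$$
On $\mathcal T$, the Cauchy–Schwarz inequality and Lemma 3(b),(c) bound the conditional probability by $C_q(\sqrt v/h)^q(1\wedge e^{-2s})$. Now apply (8).

On $\Omega_I\setminus\mathcal T$, Lemma 3(b) gives the bound $C_q(\sqrt v/h)^q(1+Y_I)^q$. By (3), (4) and Hölder's inequality, $\mathsf E[(1+Y_I)^q;\,Y_I>3b]\le C_qe^{-3b/2}$.

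(c) Take $I=A'$ and $D=A\setminus A'$. Lemma 3(b) and (3) give $\|V_D\mathbf 1_{\Omega_I}\|_q\le Cq^4t^{-1/2}$. Apply Markov's inequality with $q=ct^{1/16}$. If $A'\ne A$, then $t\le|A|$, so the events $\Omega_I^c$ and $\Omega_A^c$ contribute only $Ce^{-ct}$. ∎

**Lemma 5.** *Fix $k$ and $v$. Consider sequences of windows $A_1,\dots,A_k$ and thresholds $b_1,\dots,b_k\ge b_0$ such that $b_i/|A_i|\to0$ and $b_1j(A_1,A_i)+|b_1-b_i|\le v$ for all $i$. Then*
$$\mathsf P[\Lambda_{A_i}>b_i\ \forall i]-\mathsf P[\Gamma_{A_i}>b_i\ \forall i]=o(Q(b_1)).$$

*Proof.* Pass to subsequences and put $b=b_1$. If $b$ is bounded, let the thresholds and the correlations $\rho(A_i,A_l)$ converge. The claim follows from (5) and the multivariate central limit theorem, as in [5].

If $b\to\infty$, put $I=\bigcap_iA_i$, $n=|I|$ and $D_i=A_i\setminus I$. Then $|D_i|=O(n/b)$, so one may assume
$$2b\,|D_i\cap D_l|/n\to\Sigma_{il},\qquad b_i-b\to s_i .$$
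Let $\kappa\to0$ so slowly that $\mathcal T^c$ and the $\Omega_{A_i}^c$ have probability $o(Q(b))$.

Fix $s_0$, and condition on data in $\mathcal T$ with $|\Lambda_I-b|\le s_0$. By Lemma 3(b), $R_{D_i}\to0$ in conditional probability. By Lemma 3(a) and Lyapunov's theorem, $(T_{D_i})$ converges in conditional law to a normal vector $(N_i)$ with means $-\Sigma_{ii}/2$ and covariance $\Sigma$. Indeed, the third absolute moments sum to $O(\sqrt{b/n})$. Both convergences are uniform over the conditioning data.

Lemma 2 gives $\mathsf P[\Lambda_I>b+x]/Q(b)\to e^{-x}$ for each real $x$. By Lemma 2, Lemma 3(c) and (8), data with $|\Lambda_I-b|>s_0$ contribute at most $C_{k,v}e^{-s_0}Q(b)$ to the joint exceedance probability. Letting $s_0\to\infty$ and using (9),
$$\frac{\mathsf P[\Lambda_{A_i}>b_i\ \forall i]}{Q(b)}\to\int_{\mathbb R}e^{-x}\,\mathsf P[x+N_i>s_i\ \forall i]\,dx .$$
The limit does not depend on the model, so it is the same for $\Gamma$. ∎

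### 2.4 Proof of Theorem 1

Constants may now depend on $H$. Put
$$\mu=\sum_AQ(b_A),\qquad\Delta(A,B)=(b_A\wedge b_B)\,j(A,B)+|b_A-b_B| .$$
Take the geometric mean of Lemma 4(a) and the bound $\mathsf P[B\in\mathcal R]\le2Q(b_B)$. For $b_A\le b_B$ this gives
$$\mathsf P[A,B\in\mathcal R]\le CQ(b_A)e^{-c\Delta(A,B)}.\tag{10}$$
The following alternative will be used for counting. If $b_A\le b_B$ and $\Delta(A,B)\le v$, then
$$b_A\delta(A,B)+|b_A-b_B|\le2v\ \text{ when }v\le b_A/2,\qquad b_B\le3v\ \text{ when }v>b_A/2.\tag{11}$$

**Lemma 6.** *For every $\gamma>0$ there is $C_\gamma$ such that every $H$-sparse system with admissible thresholds satisfies*
$$\mathsf P[\mathcal R^\circ\ne\emptyset]\ge(1+\gamma+C_\gamma/\mu)^{-1}.$$
*No bound on $\mu$ is required.*

*Proof.* Nelson's inequality [12] states that $\mathsf E\,g(Z)g'(Z')\le\|g\|_{1+\rho}\|g'\|_{1+\rho}$ for jointly Gaussian standard normal vectors with cross-covariance $\rho\,\mathrm{Id}$, $0\le\rho\le1$. Hence
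$$\mathsf P[A,B\in\mathcal R^\circ]\le\big(Q(b_A)Q(b_B)\big)^{1/(1+\rho)}\le Q(b_A)Q(b_B)\,e^{C\rho\,(b_A\vee b_B)} .$$
By (2), the last factor is at most $1+\gamma$ when $\delta(A,B)>t(b_A\vee b_B)^2$, for a large $t=t(\gamma)$.

Consider the remaining pairs. By (11) and sparsity, each $A$ has at most $C_\gamma(1+v)^C$ such partners with $b_B\ge b_A$ and $\Delta(A,B)\le v$. By (10), these pairs contribute at most $C_\gamma\mu$. Thus $\mathsf E|\mathcal R^\circ|^2\le(1+\gamma)\mu^2+C_\gamma\mu$, and the Cauchy–Schwarz inequality concludes. ∎

Consider a sequence of $H$-sparse systems with $\mu\le H$ and $\max_Ab_A/|A|\to0$. By Lemma 6, it suffices to prove $d_{TV}(\mathcal R,\mathcal R^\circ)=o(\mu)$ along a subsequence.

**Step 1: a gap in the thresholds.** Pass to a subsequence along which the distribution of the thresholds, weighted by $Q(b_A)/\mu$, converges vaguely on $[0,\infty)$. Given $\gamma>0$, there are then a constant $\beta$ and a sequence $\lambda\to\infty$ such that the windows with $\beta<b_A<\lambda$ eventually have total weight at most $\gamma$. By Lemma 2, deleting them changes each law by at most $2\gamma\mu$ in total variation.

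It is therefore enough to treat systems in which every window is *low* ($b_A\le\beta$) or *high* ($b_A\ge\lambda$). There are at most $H/Q(\beta)$ low windows. From now on constants may depend on $\beta$, and all bounds are meant far enough along the sequence.

**Step 2: clusters.** Two distinct windows are *linked* if both are low, or if $\delta(A,B)\le(b_A\vee b_B)^{32}$. A *cluster* is a set $\mathcal C$ of windows that is connected by links. Its *root* $A_0$ is a member with least threshold. Its radius and weight are
$$v(\mathcal C)=\max_{B\in\mathcal C}\Delta(A_0,B),\qquad w(\mathcal C)=Q(b_{A_0})e^{-cv(\mathcal C)},$$
with $c$ as in (10).

At most $C_k(1+v)^{C_k}$ clusters of size $k$ have a given root and radius at most $v$. If $v\le b_{A_0}/2$, this follows directly from (11) and sparsity. Otherwise all thresholds in the cluster are at most $3v$. Each window with such a threshold is linked to at most $C(1+v)^C$ others of the same kind, and the bound follows by connectedness. Consequently, for all $v\ge0$,
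$$\sum_{|\mathcal C|=k,\ v(\mathcal C)\ge v}w(\mathcal C)\le C_k\,\mu\,e^{-cv/2}.\tag{12}$$

**Step 3: making clusters independent.** Fix $k$, and order the windows by increasing size, breaking ties arbitrarily. Let $\mathcal F$ be a set of at most $k$ windows. For $A\in\mathcal F$, let $A^{\mathcal F}$ be what remains of $A$ after removing the members of $\mathcal F$ that precede $A$ and are not linked to it. Trimmed windows from different connected components of $\mathcal F$ are disjoint.

If $B$ precedes $A$, meets it and is not linked to it, then
$$\delta(A,B)>(b_A\vee\lambda)^{32},\qquad|A\cap B|\le2|A|/\delta(A,B).\tag{13}$$
In particular, $j(A,A^{\mathcal F})\le2k(b_A\vee\lambda)^{-32}$.

Call $A$ *bad* if $|\Lambda_A-\Lambda_{A^{\mathcal F}}|>1/\lambda$ for some such $\mathcal F$. To bound the probability of this event, remove the windows $B_1,B_2,\dots$ in increasing order of $t_i=\delta(A,B_i)$. The $i$-th removal takes at most a fraction $4/t_i$ of what is left. By Lemma 4(c), it changes the statistic by at most $(4/t_i)^{1/4}\le1/(k\lambda)$, except with probability $C\exp(-ct_i^{1/16})$.

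If $B$ is not linked to $A$ and $\delta(A,B)\le t$, both thresholds are at most $t^{1/32}$. By sparsity, at most $C_kt^{C_k}$ sequences $(B_1,\dots,B_i)$ have $t_i\le t$. Summing over dyadic ranges of $t_i$ and using (13),
$$\mathsf P[A\text{ is bad}]\le C_k\,e^{-c(b_A\vee\lambda)^2}.$$
Let $\mathcal B$ be the random set of bad windows. By Minkowski's inequality and (1),
$$\big\||\mathcal B|\big\|_k\le\sum_A\mathsf P[A\text{ is bad}]^{1/k}=o(\mu).\tag{14}$$

Define
$$\pi^\pm(\mathcal F)=\mathsf P\big[\Lambda_{A^{\mathcal F}}>b_A\mp1/\lambda\ \text{ for all }A\in\mathcal F\big].$$
These probabilities factor over the components $\mathcal C$ of $\mathcal F$. Trimming the windows and shifting the thresholds changes $\Delta$ by $o(1)$. So by (10), the factor of $\mathcal C$ is at most $Cw(\mathcal C)$. For a singleton $\{A\}$ it is at most $3Q(b_A)$. By (12),
$$\sum_{1\le|\mathcal F|\le k}\pi^+(\mathcal F)\le C_k\mu .$$
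Since $\mathsf P[\mathcal F\subset\mathcal R\setminus\mathcal B]\le\pi^+(\mathcal F)$, this bounds the first $k$ factorial moments of $|\mathcal R\setminus\mathcal B|$. With (14) it gives
$$\mathsf E|\mathcal R|^k\le C_k\mu.\tag{15}$$

Put $e(\mathcal F)=\mathsf P[\mathcal F\subset\mathcal R\cup\mathcal B,\ \mathcal F\cap\mathcal B\ne\emptyset]$. By the definition of bad windows,
$$\pi^-(\mathcal F)-e(\mathcal F)\le\mathsf P[\mathcal F\subset\mathcal R]\le\pi^+(\mathcal F)+e(\mathcal F).\tag{16}$$
By (14), (15) and Hölder's inequality,
$$\sum_{|\mathcal F|=k}e(\mathcal F)\le\mathsf E\big[|\mathcal B|\,(|\mathcal R|+|\mathcal B|)^{k-1}\big]=o(\mu).$$

**Step 4: comparing moments.** Fix $v$, and consider a component $\mathcal C$ of radius at most $v$. Apply Lemma 5 to its trimmed windows. Its factor in $\pi^\pm$ differs from the corresponding Gaussian factor by $o(w(\mathcal C))$. This is uniform in $\mathcal C$ and $\mathcal F$, because Lemma 5 holds along all sequences. The two Gaussian factors differ from each other by at most
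$$\sum_{A\in\mathcal C}\big(Q(b_A-1/\lambda)-Q(b_A+1/\lambda)\big)=o(w(\mathcal C)).$$
By (12), the sets $\mathcal F$ having a component of radius larger than $v$ contribute at most $C_k\mu e^{-cv/2}$ to $\sum\pi^+(\mathcal F)$. Use (16) for both models, and then let $v\to\infty$. For each $k\ge1$ one obtains
$$\sum_{|\mathcal F|=k}\big|\mathsf P[\mathcal F\subset\mathcal R]-\mathsf P[\mathcal F\subset\mathcal R^\circ]\big|=o(\mu).\tag{17}$$

**Step 5: from moments to laws.** The constants in (15) may grow too fast for direct inclusion–exclusion, so the alarms are first thinned.

Fix $v$, and call two distinct windows *neighbors* if $\Delta(A,B)\le3v$. Each window eventually has at most $C(v)$ neighbors. Indeed, the low windows are bounded in number, a low and a high window are not neighbors, and sparsity applies to high neighbors because they have $j\le3v/\lambda$.

Let $U_l$ be the number of $l$-element subsets of $\mathcal R$ that contain no two neighbors. The triangle inequality for $j$ gives $\Delta(B,B')\le3v(\mathcal C)$ for $B,B'$ in a cluster $\mathcal C$. A set counted by $U_l$ therefore either has only singleton components, or has a component of radius larger than $v$. By (12) and (16),
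$$\limsup\frac{\mathsf EU_l}\mu\le\frac{(3H)^l}{l!}+C_l\,e^{-cv/2}.\tag{18}$$

For nonempty $\mathcal F$, let $N_{\mathcal F}$ count the windows of $\mathcal R\setminus\mathcal F$ that have no preceding neighbor in $\mathcal R\setminus\mathcal F$. Then $\mathcal R=\mathcal F$ exactly when $\mathcal F\subset\mathcal R$ and $N_{\mathcal F}=0$. Moreover $N_{\mathcal F}\le N^*$, where $N^*$ is the largest size of a neighbor-free subset of $\mathcal R$. Bonferroni's inequality gives
$$\Big|\mathbf 1\{\mathcal R=\mathcal F\}-\mathbf 1\{\mathcal F\subset\mathcal R\}\sum_{i<l}(-1)^i\binom{N_{\mathcal F}}i\Big|\le\mathbf 1\{\mathcal F\subset\mathcal R\}\binom{N^*}l.\tag{19}$$

Fix $p$. Classifying pairs of $l$-element sets by their union gives $\binom{N^*}l^2\le\sum_{i=l}^{2l}3^iU_i$. By (15), the expected right side of (19), summed over $1\le|\mathcal F|\le p$, is at most
$$\mathsf E\Big[|\mathcal R|^p\binom{N^*}l\Big]\le(C_{2p}\,\mu)^{1/2}\Big(\sum_{i=l}^{2l}3^i\,\mathsf EU_i\Big)^{1/2}.$$
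By (18), this is an arbitrarily small multiple of $\mu$ if first $l$ and then $v$ are chosen large. The same holds for $\mathcal R^\circ$.

With $p,l,v$ fixed, expand the polynomial on the left of (19) in the alarm indicators. The result is a signed sum of terms $\mathbf 1\{\mathcal F'\subset\mathcal R\}$, where $\mathcal F\subset\mathcal F'$ and $|\mathcal F'|\le p+l(1+C(v))$. Over all $\mathcal F$, each $\mathcal F'$ occurs a bounded number of times. By (17), the absolute differences between the expected polynomials in the two models sum to $o(\mu)$. Hence
$$\sum_{1\le|\mathcal F|\le p}\big|\mathsf P[\mathcal R=\mathcal F]-\mathsf P[\mathcal R^\circ=\mathcal F]\big|=o(\mu).$$
In either model, more than $p$ alarms occur with probability at most $2\mu/p$. The difference at $\mathcal F=\emptyset$ is bounded by the sum of all the other differences. Letting $p\to\infty$ proves Theorem 1. ∎

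### 2.5 Proof of Theorem 2

The proof replaces a tame family by a sparse one, at the cost of a small change in the thresholds. The next lemma controls that cost.

**Lemma 7.** *For any system with thresholds $b_A\ge b_0$, and any $0<h\le b_0/2$,*
$$\mathsf P[\exists A:\Gamma_A>b_A-h]\le e^{(1+1/b_0)h}\;\mathsf P[\exists A:\Gamma_A>b_A].$$

*Proof.* One has $|\Pi z|=\sup(u\cdot z)_+$, the supremum being over a countable dense set of unit vectors of $\mathcal K$. By monotone convergence, it suffices to consider
$$p(s)=\mathsf P[\exists i:\ a_i\cdot Z>t_i],\qquad t_i=\sqrt{2(b_i-s)},$$
for a standard normal vector $Z$ and finitely many unit vectors $a_i$. These may be assumed distinct.

Let $g_i=\mathsf P[a_l\cdot Z\le t_l\ \forall l\ne i\mid a_i\cdot Z=t_i]$. Then $p'(s)=\sum_ig_i\,\varphi(t_i)/t_i$.

Consider the polyhedron $\{z:a_l\cdot z\le t_l\ \forall l\}$. For each $i$, take the set of points $x+ya_i$, with $x$ in the $i$-th facet and $y>0$. These sets lie outside the polyhedron. They are disjoint, because $x$ is the nearest point of the polyhedron to $x+ya_i$. The $i$-th set has probability $g_i(1-\Phi(t_i))$, where $\Phi$ is the normal distribution function. Hence $\sum_ig_i(1-\Phi(t_i))\le p(s)$.

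Since $\varphi(t)/t\le(1+t^{-2})(1-\Phi(t))$ and $t_i^2\ge b_0$, it follows that $p'\le(1+1/b_0)p$. ∎

Write $p$ and $p^\circ$ for the numerator and denominator in Theorem 2. Fix small $\gamma>0$ and $0<h\le\min(1,b_0/8)$.

*Nets.* Round each $b_A$ down to a multiple $b'_A$ of $h$, and group the windows into classes according to the value $b$ of $b'_A$. Put $a_0=\min(1/2,\,j_0b_0/4)$. In each class choose nested subfamilies, indexed by $i\ge0$, that are maximal subject to mutual distances $j>a_02^{-i}/b$. Let $\mathcal N_i$ be the union of the $i$-th subfamilies over all classes.

Then $\mathcal N_i=\mathcal A$ for large $i$. Every member of $\mathcal N_{i+1}$ has a *parent* in $\mathcal N_i$, in the same class and within distance $a_02^{-i}/b$. Tameness has two consequences.

First, $\mu_i:=\sum_{A\in\mathcal N_i}Q(b'_A)\le C2^{Hi}\mu_0$.

Second, the systems $(\mathcal N_i,b'\pm h)$ are sparse, with a constant depending only on $H,b_0,h,i$ and the model. Indeed, the count in the definition of sparsity involves at most $1+2t/h$ classes, and each class contributes at most $C(2^it^2)^H$ windows.

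*Chaining.* For $x\in\{0,2h\}$, and for both $\Lambda$ and $\Gamma$,
$$\mathsf P[\exists A\in\mathcal A:\Lambda_A>b'_A+x]\le\mathsf P[\exists A\in\mathcal N_i:\Lambda_A>b'_A+x-h]+C_h2^{-i}\mu_0.\tag{20}$$
To prove this, put $h_l=h2^{-(l-i)/4}/8$ and $\sigma_l=\sum_{l'\ge l}h_{l'}$ for $l\ge i$. Then $\sigma_i<h$. Start from a window that exceeds $b'+x$ and follow its parents down to $\mathcal N_i$. Either the last window exceeds $b'+x-h$, or for some $l\ge i$ a member of $\mathcal N_{l+1}$ exceeds $b'+x-\sigma_{l+1}$ while its parent does not exceed $b'+x-\sigma_l$. By Lemma 4(b) with $q=4(H+1)$, the second possibility has total probability at most
$$\sum_{l\ge i}C\mu_{l+1}\big(2^{-l/2}/h_l\big)^q\le Ch^{-q}\mu_0\sum_{l\ge i}2^{Hl-ql/4}\le C_h2^{-i}\mu_0 .$$

*Conclusion.* An alarm of the system $(\mathcal N_0,b'+h)$ is an alarm of the original system. Let $\tilde\mu=\sum_{A\in\mathcal N_0}Q(b'_A+h)$, which is comparable to $\mu_0$. By Lemma 6 there is $\mu^*=\mu^*(h,\gamma)$ such that every subsystem with total $Q$-mass at least $\mu^*$ has Gaussian alarm probability at least $1-\gamma$.

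Suppose $\tilde\mu\ge\mu^*$. Choose a subsystem with mass in $[\mu^*,\mu^*+1]$ and apply Theorem 1 to it. For small $\varepsilon$, both $p$ and $p^\circ$ lie in $[1-2\gamma,1]$.

Suppose instead that $\tilde\mu<\mu^*$. Lemma 6 then gives $\mu_0\le C_{h,\gamma}\,p^\circ$. Choose $i=i(h,\gamma)$ so that the error term in (20) is at most $\gamma p^\circ$. The systems $(\mathcal N_i,b'\pm h)$ have sparsity constants and masses bounded independently of $\mathcal A$ and of its thresholds, so Theorem 1 applies to them when $\varepsilon$ is small. By (20) with $x=0$, Theorem 1 and Lemma 7,
$$p\le(1+\gamma)\,\mathsf P[\exists A\in\mathcal N_i:\Gamma_A>b'_A-h]+\gamma p^\circ\le\big((1+\gamma)e^{Ch}+\gamma\big)p^\circ .$$
By Lemma 7, then (20) for $\Gamma$ with $x=2h$, and then Theorem 1,
$$e^{-Ch}p^\circ\le\mathsf P[\exists A\in\mathcal N_i:\Gamma_A>b'_A+h]+\gamma p^\circ\le\frac p{1-\gamma}+\gamma p^\circ .$$
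In both cases $|p/p^\circ-1|\le C(\gamma+h)$, with $C$ depending only on $b_0$. Since $\gamma$ and $h$ are arbitrary, the theorem follows. ∎

### 2.6 Proof of Theorem 3

Put $b^*=\sqrt{n\log(2M)}$, so that $b^*=o(n)$ and $MQ(b^*)\to0$. By Lemma 2, replacing each $b_A$ by $b_A\wedge b^*$ changes both distribution functions by $o(1)$, uniformly in the thresholds.

Fix $b_0>0$. If all thresholds are at least $b_0$, Theorem 2 applies. If one of them is smaller, both distribution functions are at most $1-Q(b_0)+o(1)$. Since $\mathcal K=\mathbb R^r$, one has $Q(b_0)\to1$ as $b_0\to0$. This proves the first assertion.

For the second assertion, test whether a normal mean is zero, the variance being unknown. This model satisfies i)–iv) in its natural parameters, with $r=1$. For $|A|=n$, the variable $e^{-2\Lambda_A/n}$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ distribution. Therefore, for fixed $c>0$,
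$$\mathsf P[\Lambda_A>cn]\sim\sqrt{\frac2{\pi n}}\;\frac{e^{-c(n-1)}}{\sqrt{1-e^{-2c}}}\sim\vartheta\,Q(cn),\qquad\vartheta=e^c\sqrt{\frac{2c}{1-e^{-2c}}}>1 .$$
Take $M=\lfloor1/Q(cn)\rfloor$ disjoint windows of size $n$, so that $\log M\sim cn$. At the common threshold $cn$, the two distribution functions converge to the distinct limits $e^{-\vartheta}$ and $e^{-1}$. ∎
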